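# On Gradient Domination without Distribution Mismatch for Divergence Utilities in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with general utilities (RLGU), concave objectives satisfy a gradient domination inequality whose constant contains a distribution mismatch coefficient. That coefficient is typically infinite when episodes start from a fixed state. We ask whether the utility itself can make the coefficient unnecessary, and we answer the question for imitation by occupancy matching. We determine exactly which differentiable, strictly convex $f$-divergences are gradient dominated uniformly over all MDPs, initial distributions and experts. With $H=1/(1-\gamma)$, the best constant is $\Theta(H)$ for forward KL, $\Theta(H^2)$ for squared Hellinger, $e^{(0.925\ldots+o(1))H}$ for Jensen–Shannon, and infinite for reverse KL. For divergences of bounded slope we compute the critical discount factor at which the inequality fails. For maximum entropy exploration, a weaker inequality holds and its optimal exponent is $1-\gamma$. Finally, we derive a global guarantee for an on-policy gradient method with a maximum likelihood critic, without restarts or exploration bonuses.

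## 1 Introduction

RLGU replaces the expected return by a function $F$ of the occupancy measure (Hazan et al., 2019; Zhang et al., 2020). Two of its main applications minimize a divergence. Imitation learning matches the occupancy of an expert (Ho and Ermon, 2016), and pure exploration moves the occupancy towards the uniform distribution.

Barakat et al. (2025) recently extended the gradient domination property of expected returns (Agarwal et al., 2021) to every concave $F$. Their inequality bounds the optimality gap of a policy by its first-order stationarity gap. The constant is $H\|d/\rho\|_\infty$, where $\rho$ is the initial distribution and $d$ is the occupancy of a policy that is optimal for the *pseudo-reward* $\nabla F$. This leaves two issues.

- The constant is finite only if $\rho$ already covers the relevant states. Changing $\rho$ is no remedy, because in RLGU the optimal policy depends on $\rho$.
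- The bound uses the pseudo-reward only through the policy that maximizes it. Yet the pseudo-reward of a divergence is largest on the states that the current policy neglects, which are the states responsible for the mismatch.

We therefore ask: *which divergences are gradient dominated with no mismatch coefficient, and with what constant?*

**Main contributions.**

- We give a necessary and sufficient condition on $(f,\gamma)$ for mismatch-free gradient domination (Theorem 1). We determine the growth of the best constant for all bounded divergences and for the power family (Theorem 2). The growth rates in Table 1 also hold for state-action matching (Proposition 1).
- Reverse KL fails this condition. We prove that it satisfies an inequality with exponent $1-\gamma$ instead, and that this exponent is optimal already for the Shannon entropy on five states (Theorem 3).
- Beyond the tabular setting, we show that a policy gradient (PG) method with a maximum likelihood critic minimizes a smoothed forward KL from $\tilde O(\epsilon^{-3})$ on-policy trajectories, for any initial distribution (Theorem 4).

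**Related Works.** Mismatch coefficients go back to Kakade and Langford (2002). Agarwal et al. (2021) showed that, without coverage, the gradient of an expected return can be exponentially small at a poor policy. Analyses of RLGU through hidden convexity assume a well-conditioned inverse of the map from parameters to occupancies (Zhang et al., 2020; Barakat et al., 2025; Wolf et al., 2026). Lin et al. (2026) avoid coverage assumptions in linear MDPs through optimistic bonuses.

Ke et al. (2019) and Ghasemipour et al. (2019) compare $f$-divergences for imitation by the behavior of their minimizers. C. Zhang et al. (2021) prove coverage properties of maximizers of the Rényi entropy. T. Zhang et al. (2021) observe experimentally that a square-root occupancy regularizer speeds up exact PG on a chain. We are not aware of an earlier mismatch-free gradient domination bound, or a matching obstruction, for these objectives. Section 4.3 discusses the closest techniques.

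**Notation.** Functions on a finite set are identified with vectors, and operations on them are entrywise. We write $u_+=\max(u,0)$. Logarithms are natural.

## 2 Problem Formulation

**MDP with general utility.** Consider finite state and action spaces $\mathcal S,\mathcal A$, a kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Set $H=1/(1-\gamma)$, so that $\gamma H=H-1$. A stationary policy $\pi$ has a transition matrix $P_\pi$ and occupancies
$$d^\pi=(1-\gamma)\rho+\gamma P_\pi^\top d^\pi,\qquad \lambda^\pi(s,a)=d^\pi(s)\pi(a|s).$$
For a state reward $r$, define
$$V=r+\gamma P_\pi V,\qquad Q(s,a)=r(s)+\gamma\langle P(\cdot|s,a),V\rangle,\qquad A(s,\bar\pi)=\sum_a\bar\pi(a|s)Q(s,a)-V(s).$$
Then $(1-\gamma)\langle\rho,V\rangle=\langle d^\pi,r\rangle$. Adding a constant to $r$ does not change $A$.

**Policy optimization.** Let $J(\pi)=F(d^\pi)$. With the pseudo-reward $r=\nabla F(d^\pi)$, the policy gradient theorem gives
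$$\langle\bar\pi-\pi,\nabla J(\pi)\rangle=\sum_s d^\pi(s)A(s,\bar\pi).$$
We use the stationarity gap of Barakat et al. (2025), and a smaller quantity attached to a comparator $\pi^\star$:
$$G(\pi)=\max_{\bar\pi}\langle\bar\pi-\pi,\nabla J(\pi)\rangle,\qquad G^\star(\pi)=\sum_s d^\pi(s)A(s,\pi^\star)_+\le G(\pi).$$

**Divergence utilities.** For a target $\mu>0$, let $F(d)=-D_f(d\|\mu)$, where $D_f(d\|\mu)=\sum_s\mu(s)f(d(s)/\mu(s))$. The pseudo-reward is $-f'(d/\mu)$.

**Assumption 1.** The function $f:(0,\infty)\to\mathbb R$ is strictly convex and continuously differentiable, with $f(1)=f'(1)=0$.

The condition $f'(1)=0$ is a normalization. We write $f(0)$, $f'(0)$ and $f'(\infty)$ for the limits, which may be infinite. Our object of study is
$$\kappa_f(\gamma)=\inf\big\{\kappa:\ D_f(d^\pi\|d^{\pi^\star})\le\kappa\,G(\pi)\ \text{for all instances}\big\},\qquad \inf\emptyset=\infty .$$
An instance consists of a finite MDP with discount $\gamma$, any $\rho$, and policies $\pi,\pi^\star$ with positive state occupancies. The expert $\pi^\star$ has divergence zero, so the left side is the optimality gap.

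## 3 Gradient Domination in the Tabular Setting

The answer depends on three numbers and one function:
$$b_f=f'(\infty),\qquad a_f=\sup_{0<x<1}x|f'(x)|,\qquad u_f=\gamma H(a_f+b_f),$$
$$W_f(u)=\sup\{K\ge1:\ |f'(1/K)|<u\}.$$
Thus $W_f(u)$ is the factor by which a state must be under-visited before its pseudo-reward reaches $u$. If $f(0)<\infty$, then $x|f'(x)|\le f(0)-f(x)\to0$ as $x\to0$, so $a_f$ is finite and attained.

**Theorem 1 (Characterization).** *Under Assumption 1, $\kappa_f(\gamma)$ is finite if and only if $b_f<\infty$ and either $|f'(0)|=\infty$ or $|f'(0)|>u_f$.*

**Theorem 2 (Size of the constant).** *Let Assumption 1 hold.*

*(i) Suppose $f(0)$ and $b_f$ are finite, and let $\varepsilon\in(0,1]$. There are $c,C>0$, depending only on $f$ and $\varepsilon$, such that for all $\gamma\ge1/2$,*
$$c\,W_f(u_f)-1\ \le\ \kappa_f(\gamma)\ \le\ C\,W_f\big((1+\varepsilon)u_f\big).$$

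*(ii) Let $\alpha<1$ and $f'(x)=1-x^{\alpha-1}$. There is $c_\alpha>0$ such that for all $\gamma$,*
$$c_\alpha H^{1/(1-\alpha)}-1\ \le\ \kappa_f(\gamma)\ \le\ H^{1/(1-\alpha)}.$$

**Table 1.** Best mismatch-free constants. Asymptotics are for $H\to\infty$.

| Divergence | $f'(x)$ | $\kappa_f(\gamma)$ |
|---|---|---|
| Neyman $\chi^2$ | $1-x^{-2}$ | $\Theta(\sqrt H)$ |
| Forward KL, $\mathrm{KL}(\mu\Vert d)$ | $1-x^{-1}$ | $\Theta(H)$ |
| Squared Hellinger | $1-x^{-1/2}$ | $\Theta(H^2)$ |
| Jensen–Shannon | $\log\frac{2x}{1+x}$ | $e^{(0.925\ldots+o(1))H}$ |
| Le Cam | $1-4(1+x)^{-2}$ | finite iff $\gamma<\gamma_c\approx0.679$ |
| Reverse KL, $\mathrm{KL}(d\Vert\mu)$ | $\log x$ | infinite for every $\gamma$ |
| Pearson $\chi^2$ | $2(x-1)$ | infinite for every $\gamma$ |

These results can be read as follows.

- Entering a neglected state pays up to $|f'(0)|$ once. Acting badly there can lose $b_f$, and forgo $a_f$, in each of the remaining $\gamma H$ steps. The threshold $u_f$ is the break-even point.
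- For Jensen–Shannon, $W_f(u)=2e^u-1$ and $a_f+b_f=\max_x x\log\frac{1+x}{2x}+\log2=0.925\ldots$. This divergence is within absolute constant factors of squared Hellinger, yet their gradient domination constants are exponentially far apart.
- If $f'$ is bounded, the critical discount factor is $\gamma_c=|f'(0)|/(|f'(0)|+a_f+b_f)$.

Adversarial imitation methods usually match state-action occupancies. Define $\bar\kappa_f(\gamma)$ in the same way as $\kappa_f(\gamma)$, for the objective $D_f(\lambda^\pi\|\lambda^{\pi^\star})$ with $\lambda^\pi,\lambda^{\pi^\star}>0$.

**Proposition 1 (State-action matching).** *Under Assumption 1, $\bar\kappa_f\le\kappa_f$. Conversely, fix $x,\varepsilon\in(0,1)$. There are $c>0$ and $\gamma_0<1$ such that the following holds for $\gamma\ge\gamma_0$. If $b_f<\infty$, then*
$$\bar\kappa_f(\gamma)\ge c\,W_f\big((1-\varepsilon)H(b_f+x|f'(x)|)\big).$$
*If $b_f=\infty$ and $f(0)<\infty$, then $\bar\kappa_f(\gamma)=\infty$.*

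Hence every row of Table 1 also describes $\bar\kappa_f$ as $H\to\infty$.

For reverse KL a weaker inequality survives, even if no policy attains the target. A uniform target gives maximum entropy exploration, with $1/\mu_{\min}=|\mathcal S|$.

**Theorem 3 (Reverse KL and entropy).** *Let $J(\pi)=-\mathrm{KL}(d^\pi\|\mu)$, where $\mu$ is any distribution with smallest entry $\mu_{\min}>0$, and let $J^\star=\max J$. Whenever $d^\pi>0$,*
$$J^\star-J(\pi)\le4\,\mu_{\min}^{-\gamma}\,G(\pi)^{1-\gamma}.$$
*Conversely, let $\gamma\ge1/2$ and $0<q\le10^{-3}$. There are a five-state MDP and a policy such that, for uniform $\mu$,*
$$J^\star-J(\pi)\ge q/60,\qquad G(\pi)\le2H(2q)^H\log(16/q).$$

Letting $q\to0$ rules out every exponent larger than $1-\gamma$, even with a constant depending arbitrarily on $|\mathcal S|$, $|\mathcal A|$ and $\gamma$.

**Remark 1.** Our lower bounds concern what a small policy gradient certifies. They do not bound the running time from a particular initialization, and they do not apply to methods that use exact action values at unvisited states.

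**Proof of the upper bounds.** Write $d=d^\pi$, $d^\star=d^{\pi^\star}$, $P_\star=P_{\pi^\star}$ and $A^\star=A(\cdot,\pi^\star)$. The usual argument bounds $\langle d^\star,A^\star\rangle$ using $\|d^\star/d\|_\infty$. The next two lemmas avoid this step, using that $V\ge r$ for nonnegative rewards. The first caps the flow of the comparator at $Kd$.

**Lemma 1.** *Let $r\ge0$ and $K>0$. There is a vector $y$ with $0\le y\le d^\star$ such that, with $M=\sum_s(y-Kd)_+(s)$,*
$$\|d^\star-y\|_1=\gamma HM,\qquad \langle y-d,r\rangle\le K\langle d,A^\star_+\rangle .$$

*Proof.* The map $y\mapsto(1-\gamma)\rho+\gamma P_\star^\top\min(y,Kd)$ is an $\ell_1$ contraction of the nonnegative orthant. Let $y$ be its fixed point, $y^-=\min(y,Kd)$ and $y^+=y-y^-$. Subtracting the fixed point equation from the equation for $d^\star$ gives $d^\star-y=\gamma P_\star^\top(d^\star-y+y^+)$. Hence $d^\star-y=\sum_{k\ge1}(\gamma P_\star^\top)^ky^+$, which is nonnegative with mass $\gamma HM$. Moreover,
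$$\begin{aligned}\langle y^-,A^\star\rangle&=\langle y^-,r\rangle+\langle\gamma P_\star^\top y^--y^-,V\rangle\\&=\langle y^-,r\rangle+\langle y^+,V\rangle-\langle d,r\rangle\ \ge\ \langle y-d,r\rangle .\end{aligned}$$
The left side is at most $K\langle d,A_+^\star\rangle$. ∎

The second is a concave version of the performance difference lemma.

**Lemma 2.** *Let $r>0$, and let $\psi$ be concave, nondecreasing and differentiable on $(0,\infty)$. Then*
$$\langle d^\star,\psi(r)\rangle-\psi(\langle d,r\rangle)\le\langle d^\star,\psi'(r/H)\,A^\star_+\rangle .$$

*Proof.* Put $v=V/H\ge r/H$. We have $(1-\gamma)r+\gamma P_\star v=v+(1-\gamma)A^\star$. Jensen's inequality and the tangent bound at $v$ give
$$(1-\gamma)\psi(r)+\gamma P_\star\psi(v)\le\psi(v)+(1-\gamma)\psi'(r/H)A_+^\star .$$
Integrate against $d^\star$ and use
$$\langle d^\star,\psi(v)-\gamma P_\star\psi(v)\rangle=(1-\gamma)\langle\rho,\psi(v)\rangle\le(1-\gamma)\psi(\langle d,r\rangle).\qquad∎$$

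Lemma 1 yields the exact threshold.

**Lemma 3.** *Let $f(0),b_f<\infty$ and $\mu=d^\star$. Suppose $\theta\in(0,1]$ and $K>1$ satisfy*
$$L:=(1-1/K)\,|f'(1/K)|\ \ge\ u_f+H\theta f(0).$$
*Then $D_f(d\|\mu)\le(K/\theta)\,G^\star(\pi)$.*

*Proof.* Let $x=d/\mu$ and $\tau=\theta f(0)$. Apply Lemma 1 to $r=b_f-f'(x)\ge0$, and put $t=y/\mu\in[0,1]$. Then $\langle\mu,1-t\rangle=\gamma HM$ and
$$KG^\star\ge\langle\mu,(x-t)f'(x)\rangle-b_f\gamma HM.$$
At every state,
$$(x-t)f'(x)\ge\theta f(x)-(1-t)(a_f+\tau).\tag{1}$$
Indeed, both sides are affine in $t$. At $t=1$, convexity gives $(x-1)f'(x)\ge f(x)\ge0$. At $t=0$, use $xf'(x)\ge f(x)$ if $x\ge1$, and use $xf'(x)\ge-a_f$ and $\theta f(x)\le\tau$ if $x<1$.

At a state with $y>Kd$ we have $x<t/K\le 1/K$. There the left side of (1) is at least $tL$, and the right side is at most $t\tau$. The sum of $\mu t=y$ over these states is at least $M$, and $L\ge\tau$. Summing over all states,
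$$KG^\star\ge\theta D_f+M\big[L-\tau-\gamma H(a_f+\tau+b_f)\big]\ge\theta D_f.\qquad∎$$

*Proof of sufficiency in Theorem 1.* If $u_f<|f'(0)|<\infty$, then $f(0)<\infty$. Lemma 3 applies with $K$ large and $\theta$ small.

Now let $|f'(0)|=\infty$ and $b_f<\infty$. Then $x\mapsto b_f-f'(x)$ is a decreasing bijection of $(0,\infty)$. Its inverse is the derivative of the concave increasing function
$$\chi(u)=\min_{x>0}\{b_f+f(x)+x(u-b_f)\}.$$
Taking $x=1$ shows $\chi(u)\le u$. Since $\chi'(u)\to0$ as $u\to\infty$, we can choose $u_0$ with $\chi(Hu_0)\le u_0$ and $K:=1/\chi'(Hu_0)\ge H$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(u)=\min\{1,K\chi'(Hu)\}$. For $u\le u_0$ we have $\psi(u)=u$. For $u\ge u_0$,
$$\psi(u)=u_0+\tfrac KH\big(\chi(Hu)-\chi(Hu_0)\big)\ge\chi(Hu)\ge\chi(u).$$
So $\chi(u)\le\psi(u)\le u$ everywhere. Apply Lemma 2 with $r=b_f-f'(d/\mu)$ and $\mu=d^\star$. Since $\psi'(r/H)\le Kd/\mu$,
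$$D_f(d\|\mu)=\langle\mu,\chi(r)\rangle-\langle d,r\rangle\le KG^\star.\qquad∎$$

*Proof of the upper bounds in Theorem 2.* For (i), we may assume the bound is finite. Take
$$K=\frac4\varepsilon W_f\big((1+\varepsilon)u_f\big),\qquad\theta=\min\Big\{1,\frac{\varepsilon(a_f+b_f)}{4f(0)}\Big\}.$$
Then $L\ge(1-\varepsilon/4)(1+\varepsilon)u_f\ge(1+\varepsilon/2)u_f$. Also $H\theta f(0)\le\varepsilon u_f/2$, because $\gamma\ge1/2$. Lemma 3 applies.

For (ii), take $r=(d/\mu)^{\alpha-1}$ and $\psi(u)=\int_1^uv^{-1/(1-\alpha)}dv\le u-1$. Direct computation gives
$$\langle\mu,\psi(r)\rangle=(1-\alpha)D_f,\qquad\langle d,r\rangle=1-\alpha D_f,\qquad\mu\,\psi'(r/H)=H^{1/(1-\alpha)}d.$$
Lemma 2 yields $D_f\le H^{1/(1-\alpha)}G^\star$. ∎

The lower bounds, Proposition 1 and Theorem 3 are proved in Appendix A.

## 4 Global Optimality Beyond the Tabular Setting

### 4.1 Choosing the Utility

Sampling calls for a bounded pseudo-reward, while Theorem 1 calls for a steep one. The smoothed forward KL meets both needs. For a known target $\mu=d^{\pi^\star}>0$, let
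$$D(\pi)=\mathrm{KL}\Big(\mu\,\Big\|\,\frac{d^\pi+\sigma\mu}{1+\sigma}\Big),\qquad J=-D.$$
This is the $f$-divergence with $f'(x)=\frac1{1+\sigma}-\frac1{x+\sigma}$. It has $b_f=\frac1{1+\sigma}$ and $a_f=\big(1-\sqrt{\sigma/(1+\sigma)}\big)^2$. By Theorem 1, $\kappa_f(\gamma)$ is finite exactly when
$$\sigma\gamma H\big(1+(\sqrt{1+\sigma}-\sqrt\sigma)^2\big)<1.$$
The smoothing must therefore shrink with the horizon, but it need not shrink with the target accuracy.

Fix $\sigma=1/(8H)$. Up to an additive constant, the pseudo-reward is $r_d=\mu/(d+\sigma\mu)\in[0,8H]$. In Lemma 3 take $K=8H$ and $\theta=1/\log(1+8H)$. Then $L\ge4H-3/2$ and $u_f+H\theta f(0)\le3H-2$. Hence
$$D(\pi)\le\kappa\,G^\star(\pi),\qquad\kappa:=8H\log(1+8H).\tag{2}$$

### 4.2 Policy Gradient with Occupancy Measure Approximation

Let $\Pi_0$ be a finite set of policies with convex hull $\Pi$. The first assumption is the one that Barakat et al. (2025) place on their critic.

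**Assumption 2 (Occupancy class).** A known family of state distributions $\{p_\omega\}_{\omega\in\Omega}$, with $\Omega\subseteq[-B_\omega,B_\omega]^m$ compact, contains $d^\pi$ for all $\pi\in\Pi$. It satisfies $|p_\omega(s)-p_{\omega'}(s)|\le l(s)\|\omega-\omega'\|_\infty$ with $\sum_sl(s)\le B_L$.

**Assumption 3 (Policy class).** Every $\pi\in\Pi$ satisfies $\pi(a|s)\ge\xi>0$ and
$$\max_{\bar\pi\in\Pi_0}\langle\bar\pi-\pi,\nabla J(\pi)\rangle\ge G^\star(\pi)-\epsilon_\Pi .$$

This is an on-policy form of approximate closure under policy improvement (Kakade and Langford, 2002; Bhandari and Russo, 2024). For example, let $\Pi_0$ be the vertices of $\{\pi:\pi\ge\xi\}$. Then $\epsilon_\Pi=0$ if $\pi^\star\ge\xi$, and $\epsilon_\Pi\le8H^2|\mathcal A|\xi$ for any expert.

Below, a geometric number of steps equals $k\ge0$ with probability $(1-\gamma)\gamma^k$. Running $\pi$ from $\rho$ for that many steps gives a sample from $d^\pi$.

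**Algorithm 1.** Start from any $\pi_0\in\Pi$. For $t=0,\dots,T-1$:

1. Fit $\hat d$ by maximum likelihood over $\{p_\omega\}$ to $n$ independent samples from $d^{\pi_t}$.
2. Draw $N$ fresh trajectories of $\pi_t$. On each, record the pair $(s_i,a_i)$ after a geometric number of steps, and the state $s_i'$ after a further independent geometric number of steps.
3. Choose $\bar\pi_t\in\Pi_0$ maximizing
$$\hat g(\bar\pi)=\frac HN\sum_{i=1}^N\Big(\frac{\bar\pi(a_i|s_i)}{\pi_t(a_i|s_i)}-1\Big)r_{\hat d}(s'_i).$$
4. Set $\pi_{t+1}=\pi_t+\eta(\bar\pi_t-\pi_t)$.

**Theorem 4.** *Let Assumptions 2 and 3 hold, and let $\epsilon,\delta\in(0,1)$. With the parameters in Appendix B, for any initial distribution,*
$$D(\pi_T)\le\epsilon+\kappa\,\epsilon_\Pi$$
*with probability at least $1-\delta$. The algorithm uses $\tilde O\big((m+\log|\Pi_0|)H^{11}\xi^{-3}\epsilon^{-3}\big)$ trajectories, each of expected length $O(H)$.*

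Here $\tilde O$ hides logarithms of the displayed quantities and of $B_\omega$, $B_L$ and $1/\delta$. We have not optimized the power of $H$.

### 4.3 Novelty and Comparison to Prior Work

**Comparison to Barakat et al. (2025).** Their gradient domination theorem covers all concave utilities and needs $\rho$ to cover the comparator. Ours cover divergences and put no condition on $\rho$. For forward KL our constant $H$ equals what their bound would give with a mismatch coefficient of one. Their $\tilde O(m\epsilon^{-4})$ guarantee assumes that the parameter-to-occupancy map has a uniformly Lipschitz local inverse. Theorem 4 uses Assumption 3 instead, for one utility, so neither result contains the other.

**Origin of the techniques.** The vector in Lemma 1 is a discounted analogue of the recursively clipped occupancy that Huang et al. (2023) introduced for off-policy estimation. We clip against the current policy and show that the pseudo-reward pays for the clipped mass. This is in the spirit of the escape arguments of Kearns and Singh (2002). Lemma 2 extends the performance difference lemma of Kakade and Langford (2002). Algorithm 1 combines their conservative update with the critic of Barakat et al. (2025).

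## 5 Conclusion

For occupancy matching, the slopes of $f$ and the discount factor decide whether a mismatch coefficient is needed. Forward KL and Hellinger have polynomial constants without one, Jensen–Shannon has an exponential constant, and reverse KL has no finite constant. Theorems 1 and 2 assume that some policy attains the target. A classification for unattainable targets, and for utilities that do not separate over states, remains open.

## References

- Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22(98).
- Barakat, A., Chakraborty, S., Yu, P., Tokekar, P., and Bedi, A. S. (2025). On the global optimality of policy gradient methods in general utility reinforcement learning. *NeurIPS*. arXiv:2410.04108.
- Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72(5).
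- Ghasemipour, S. K. S., Zemel, R., and Gu, S. (2019). A divergence minimization perspective on imitation learning methods. arXiv:1911.02256.
- Hazan, E., Kakade, S., Singh, K., and Van Soest, A. (2019). Provably efficient maximum entropy exploration. *ICML*.
- Ho, J. and Ermon, S. (2016). Generative adversarial imitation learning. *NeurIPS*.
- Huang, A., Chen, J., and Jiang, N. (2023). Reinforcement learning in low-rank MDPs with density features. *ICML*.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Ke, L., Choudhury, S., Barnes, M., Sun, W., Lee, G., and Srinivasa, S. (2019). Imitation learning as $f$-divergence minimization. arXiv:1905.12888.
- Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49.
- Lin, M. Q., Magd, A., and Vaswani, S. (2026). Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678.
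- Wolf, F., Fatkhullin, I., and He, N. (2026). Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144.
- Zhang, C., Cai, Y., Huang, L., and Li, J. (2021). Exploration by maximizing Rényi entropy for reward-free RL framework. *AAAI*.
- Zhang, J., Koppel, A., Bedi, A. S., Szepesvári, C., and Wang, M. (2020). Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*.
- Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5).
- Zhang, T., Rashidinejad, P., Jiao, J., Tian, Y., Gonzalez, J., and Russell, S. (2021). MADE: Exploration via maximizing deviation from explored regions. arXiv:2106.10268.

## Appendix A. Proofs for Section 3

### A.1 A five-state MDP

The states are $s_1,s_2$ and three absorbing states $z_0,z_1,z_2$. Let $\nu_1,\nu_2$ be distributions on $\{z_1,z_2\}$, and let $w\in(0,1]$.

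- At $s_1$, action *pass* leads to $\nu_1$. Action *enter* leads to $s_2$ with probability $w$, and to $\nu_2$ otherwise.
- At $s_2$, action *good* leads to $\nu_2$, and action *bad* leads to $z_0$.

We take $\rho(s_1)=q$ and $\rho(s_2)=\rho(z_2)=0$. The policy $\pi_p$ enters with probability $p$ and plays *bad*. The policy $\pi^\star$ enters and plays *good*.

For a state reward $r$, put
$$R_i=\langle\nu_i,r\rangle,\qquad B=-r(z_0),\qquad\Delta=R_1-(1-w)R_2+w\big(\gamma B-r(s_2)/H\big).$$
Under $\pi_p$, the action value of *pass* exceeds that of *enter* by $\gamma H\Delta$. The action value of *good* exceeds that of *bad* by $\gamma H(R_2+B)$. Also $d(s_1)=q/H$ and $d(s_2)=\gamma qpw/H$. So if $\Delta\ge0$ and $R_2+B\ge0$, then
$$G(\pi_p)=\gamma qp\,\big[\Delta+\gamma w(R_2+B)\big].\tag{3}$$

### A.2 Lower bounds in Theorems 1 and 2

Fix $x\in(0,1)$, $0<p\le\min(x,1-x)$ and $B\in(0,b_f)$. Let $R=|f'(x)|$, and let $X>1$ solve $f'(X)=B$. Set
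$$\nu_2(z_2)=1,\qquad\nu_1(z_2)=\frac{x(1-w+\gamma w)-p(1-w)}{1-p}\in[0,1],\qquad\rho(z_0)=\frac{\gamma^2qpw}{X-1}.$$
For small $q$, put the remaining initial mass on $z_1$. Let $\mu=d^{\pi^\star}$, $d=d^{\pi_p}$ and $r=-f'(d/\mu)$.

The ratio $d/\mu$ equals $p$ at $s_2$, $X$ at $z_0$ and $x$ at $z_2$. At $z_1$ it tends to $1$ as $q\to0$. Thus $R_2=R$, and $\Delta$ tends to
$$\Delta_0=\nu_1(z_2)R-(1-w)R+w\big(\gamma B-|f'(p)|/H\big)\le R+wB.$$
Since $\mu(s_2)+\mu(z_2)=\gamma q$ and $f(p)\ge f(x)$, we have $D_f(d\|\mu)\ge\gamma qf(x)$. Letting $q\to0$ in (3) gives
$$\Delta_0>0\quad\Longrightarrow\quad\kappa_f(\gamma)\ge\frac{f(x)}{2p(R+wB)}.\tag{4}$$

**Case $b_f=\infty$.** Take $w=R/|f'(p)|$ and $B=3R/(\gamma w)$. Then $\Delta_0\ge R>0$, and $wB$ does not depend on $p$. Letting $p\to0$ in (4) gives $\kappa_f(\gamma)=\infty$.

**Case $b_f<\infty$.** Take $w=1$, so that $\nu_1(z_2)\ge\gamma x$. Put $u=\gamma H(b_f+xR)$. If $|f'(p)|<u$, then $\Delta_0>0$ for $B$ close to $b_f$. Let
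$$c=\min\Big\{x,\ 1-x,\ \frac{f(x)}{2(R+b_f)}\Big\}.$$
If $W_f(u)>1/c$, we may let $p\downarrow1/W_f(u)$ in (4). Otherwise $cW_f(u)-1\le0$. In both cases,
$$\kappa_f(\gamma)\ge c\,W_f(u)-1.$$

When $f(0)<\infty$, choose $x$ attaining $a_f$, so that $u=u_f$. This proves the lower bound in Theorem 2(i). If $|f'(0)|$ is finite and at most $u_f$, then $f(0)<\infty$, and strict convexity gives $W_f(u_f)=\infty$. This completes Theorem 1.

For the power family, take $x=1/2$. Then $W_f(u)=(1+u)^{1/(1-\alpha)}$ and $1+u\ge H$, which gives the lower bound in Theorem 2(ii). ∎

### A.3 Proof of Proposition 1

**Upper bound.** Build an MDP that records the last transition. Its states are copies of the states in the support of $\rho$, used only at time zero, and the triples $(s,a,s')$ with $P(s'|s,a)>0$.

A triple has occupancy $\gamma\lambda^\pi(s,a)P(s'|s,a)$, and the copies have ratio one. The new state divergence is therefore $\gamma D_f(\lambda^\pi\|\lambda^{\pi^\star})$. Pseudo-rewards arrive one step later, so all advantages, and hence $G$, are also multiplied by $\gamma$. Thus $\bar\kappa_f\le\kappa_f$.

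**Lower bound.** Use the MDP of A.1 with $w=1$, $\rho(z_1)=1-q$, $\nu_2(z_2)=1$ and $\nu_1(z_2)=x$. Let $R$, $B$ and $X$ be as in A.2. For a small $t\in(0,1/2)$, assume
$$p,\ q,\ 1-\gamma\le t,\qquad f'(1/t)\le tH.$$
The learner enters with probability $p$ and plays *good* with probability $t$. The expert enters with probability $1-t$ and plays *bad* with probability $p/X$. Both are uniform at the absorbing states.

Below, $o(1)$ tends to zero with $t$, uniformly in $p,q,\gamma$ and $B$. The occupancy ratio lies in $[1,1/t]$ for *pass*, and in $[pt,1]$ for *enter* and *good*. It equals $X$ for *bad* and at $z_0$. It is $1+o(1)$ at $z_1$ and $x+o(1)$ at $z_2$. With $\ell=|f'(pt)|$, the learner's action values satisfy
$$\frac{Q_{\rm pass}}H=xR+o(1),\qquad\frac{Q_{\rm bad}}H=-B,\qquad0\le\frac{Q_{\rm good}}H\le\frac\ell H+R+o(1),$$
$$-B\le\frac{Q_{\rm enter}}H\le(1+t)\frac\ell H-(1-t)^2B+o(1).$$

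Suppose $\ell\le(1-\varepsilon/2)H(B+xR)$. For $t$ small enough, depending only on $f,x,\varepsilon$, these bounds give $Q_{\rm enter}\le Q_{\rm pass}$. Consequently
$$G\le\frac{qp}H\big(Q_{\rm pass}-Q_{\rm enter}+Q_{\rm good}-Q_{\rm bad}\big)\le4qp(B+R).$$
The state $z_2$ alone contributes at least $qf(x)/2$ to the divergence. Fixing such a $t$, we obtain
$$\bar\kappa_f(\gamma)\ge\frac{f(x)}{8p(B+R)}.$$

If $b_f<\infty$, take $B$ close to $b_f$ and let $pt\downarrow1/W_f((1-\varepsilon)H(b_f+xR))$. For large $H$ this respects $p\le t$, and it gives the stated bound.

If $b_f=\infty$ and $f(0)<\infty$, take $B=2\ell/H$ and let $p\to0$. Then $pB\to0$, so $\bar\kappa_f(\gamma)=\infty$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Let $Z=1/\mu_{\min}$ and $\phi_s(v)=v+v\log(Z\mu(s)/v)$. On distributions, $\Phi(d)=\sum_s\phi_s(d(s))$ equals $-\mathrm{KL}(d\|\mu)$ plus a constant. Its gradient $r=\log(Z\mu/d)$ is nonnegative.

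Fix $u\ge0$. Apply Lemma 1 with an optimal policy $\pi^\star$ and $K=e^{1+\gamma Hu}$. Then
$$\Phi(y)-\Phi(d)=\langle y-d,r\rangle-\sum_s\Big(y\log\frac yd-y+d\Big)(s)\le KG-\gamma HuM.$$
Here we used that every summand is nonnegative, and is at least $y\log(K/e)$ where $y>Kd$.

Each $\phi_s$ is concave with $\phi_s(0)=0$, so it is subadditive. Maximizing $\phi_s(v)-uv$ over $v$ shows $\phi_s(v)\le uv+Z\mu(s)e^{-u}$. Therefore
$$\Phi(d^\star)-\Phi(y)\le\Phi(d^\star-y)\le u\gamma HM+Ze^{-u}.$$
Adding the two bounds gives
$$J^\star-J(\pi)\le e^{1+\gamma Hu}G+Ze^{-u}.$$
If $0<G\le Z$, the choice $u=(1-\gamma)\log(Z/G)$ gives $(e+1)Z^\gamma G^{1-\gamma}$. If $G=0$, let $u\to\infty$. If $G>Z$, use $J^\star-J(\pi)\le\log Z$.

**Lower bound.** Use A.1 with $w=1$, $\rho(z_0)=1-q$, $\nu_1=(\frac34,\frac14)$, $\nu_2=(\frac12,\frac12)$ and $r=-\log d$. Choose $p$ so that $d(s_2)=\gamma qp/H=(2q)^H$. Since $H\ge2$, we have $H(2q)^{H-2}\le2$, and so $p\le16q\le0.016$.

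Both $d(z_1)$ and $d(z_2)$ lie in $[q/16,q]$, and $\log(1-q)\le B\le0$. Hence $R_2+B\ge0$ and
$$\Delta\ge\log\frac{1-q}q-\log\frac1{2q}\ge0.$$
By (3),
$$G(\pi_p)\le\gamma qp(R_1+R_2)\le2H(2q)^H\log(16/q).$$

It remains to compare entropies. Both $\pi_p$ and $\pi^\star$ have mass $q/H$ at $s_1$, and mass $1-q$ from starting at $z_0$. The policy $\pi^\star$ splits the remaining mass $\gamma q$ in proportions $(1-\gamma,\frac\gamma2,\frac\gamma2)$, whose entropy is at least $\log2$. The policy $\pi_p$ splits it in proportions
$$\big(\gamma p,\ (1-\gamma)p,\ \tfrac34(1-p),\ \tfrac14(1-p)\big).$$
Its first part merges with $z_0$, which can only lower the entropy. With $h_2$ the binary entropy,
$$J^\star-J(\pi_p)\ge\gamma q\big[\log2-h_2(\tfrac14)-h_2(p)-p\log2\big]\ge0.037\,\gamma q\ge q/60.\qquad∎$$

## Appendix B. Proof of Theorem 4

Write $h(d,d')=\|\sqrt d-\sqrt{d'}\|_2$. Set
$$I=\frac{2H}\xi,\qquad\Gamma=\frac{20H^3}\xi,\qquad\zeta=\frac\epsilon{4\kappa},\qquad\eta=\frac\zeta\Gamma,\qquad T=\Big\lceil\frac\kappa\eta\log\frac{4\log(1+8H)}\epsilon\Big\rceil .$$
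We use the elementary bounds
$$|r_d-r_{d'}|\le8H\frac{|d-d'|}{d+d'},\qquad\sum_s\frac{(d-d')^2}{d+d'}\le2h^2(d,d'),\qquad\|d-d'\|_1\le2h(d,d').\tag{5}$$
The first follows from $(d+\sigma\mu)(d'+\sigma\mu)\ge\sigma\mu(d+d')$.

**Step 1: ascent inequality.** Fix $\pi,\bar\pi\in\Pi$ and $d=d^\pi$. Let $d_v$ be the occupancy of $\pi^{(v)}=\pi+v(\bar\pi-\pi)$. For a geometric time $k$, differentiation in $v$ gives
$$\dot d_v(s)=\mathbb E\big[\mathbf 1\{s_k=s\}\,Y\big],\qquad Y=\sum_{j<k}\frac{\bar\pi-\pi}{\pi^{(v)}}(a_j|s_j).$$
The terms of $Y$ are martingale differences with conditional second moments at most $2/\xi$. Thus $\mathbb EY^2\le I$, and Cauchy–Schwarz gives
$$\sum_s\dot d_v(s)^2/d_v(s)\le I.\tag{6}$$
Integrating in $v$ yields $h(d_\eta,d)\le\eta\sqrt I/2$.

Let $g(\bar\pi)=\langle\bar\pi-\pi,\nabla J(\pi)\rangle$. Concavity of the utility and (5) give
$$D(\pi)-D(\pi^{(\eta)})\ge\langle d_\eta-d,r_{d_\eta}\rangle\ge\langle d_\eta-d,r_d\rangle-4HI\eta^2.$$
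By the performance difference lemma, $\langle d_\eta-d,r_d\rangle=\eta\langle d_\eta,A(\cdot,\bar\pi)\rangle$. Since $|A|\le8H^2$, this is at least $\eta g(\bar\pi)-8H^2\sqrt I\,\eta^2$. Hence
$$D(\pi^{(\eta)})\le D(\pi)-\eta g(\bar\pi)+\Gamma\eta^2.\tag{7}$$

**Step 2: the critic.** We recall the standard bracketing argument (see Zhang, 2006). Cover $\Omega$ by at most $\mathcal N=\lceil2B_\omega B_Ln\rceil^m$ cubes of side at most $1/(nB_L)$. For each cube, let $\bar p$ be the pointwise supremum of its densities. It is within $1/n$ of each of them in $\ell_1$.

By Markov's inequality, with probability at least $1-\delta'$ every cube satisfies
$$\prod_{i=1}^n\sqrt{\bar p(s_i)/d(s_i)}\le\frac{\mathcal N}{\delta'}\big\langle\sqrt{\bar p},\sqrt d\big\rangle^n.$$
For the cube containing the estimate $\hat d$, the left side is at least one, by realizability. So $h^2(\bar p,d)\le(1+2\log(\mathcal N/\delta'))/n$. Since $h^2(\bar p,\hat d)\le1/n$,
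$$h^2(\hat d,d)\le\frac{4\big(1+\log(\mathcal N/\delta')\big)}n.$$

**Step 3: the gradient estimate.** Given $\hat d$, the mean of $\hat g(\bar\pi)$ is $\langle\dot d_0,r_{\hat d}\rangle$, whereas $g(\bar\pi)=\langle\dot d_0,r_d\rangle$. By (5), (6) and Cauchy–Schwarz, these differ by at most $8H\sqrt{2I}\,h(\hat d,d)$. Moreover, $\hat g(\bar\pi)$ averages $N$ independent terms bounded by $8H^2/\xi$.

Take $\delta'=\delta/(2T)$. By Step 2, Hoeffding's inequality and a union bound, sample sizes
$$n=\tilde O\Big(\frac{mH^3}{\xi\zeta^2}\Big),\qquad N=O\Big(\frac{H^4\log(4T|\Pi_0|/\delta)}{\xi^2\zeta^2}\Big)$$
ensure $|\hat g-g|\le\zeta$ on $\Pi_0$ at all iterations, with probability at least $1-\delta$.

**End of the proof.** On this event, Assumption 3 and (2) give $g(\bar\pi_t)\ge D(\pi_t)/\kappa-\epsilon_\Pi-2\zeta$. Substituting into (7),
$$D(\pi_{t+1})\le(1-\eta/\kappa)D(\pi_t)+\eta(\epsilon_\Pi+3\zeta).$$
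Since $D(\pi_0)\le\log(1+8H)$, unrolling gives
$$D(\pi_T)\le\epsilon/4+\kappa\epsilon_\Pi+3\epsilon/4.$$
Finally, $T=\tilde O(H^5/(\xi\epsilon))$, so $T(n+N)$ has the stated order. ∎
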